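# Lifetime Guarantees of Utility-Based Recovery Risk Measures: Sharp Ruin Bounds and Protected Recovery Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery risk measures built from optimized certainty equivalents (OCEs) appear to lack the probability interpretation of Recovery Average Value at Risk (RecAV@R). We determine what they guarantee over an infinite horizon. In our model a firm adaptively chooses bounded increments of its assets and nonnegative bounded increments of its liabilities, and each period's increments must pass the test. For a single OCE whose utility $u$ is finite with log-concave derivative, the worst-case probability of ever exhausting an initial buffer $c$ is exactly $1-\exp(-\int_c^\infty dx/|u(-x)|)$. This formula contains the Lundberg and Dubins–Savage inequalities. For an arbitrary OCE, we determine the worst-case probability up to a factor 16 in both the probability and the buffer. It tends to zero if and only if the divergence function is finite at zero, is at most quadratic at one, and has a convergent logarithmic integral. Otherwise it equals one for every buffer. For every finite recovery specification, we characterize the recovery levels that are protected in this sense. RecAV@R with positive tail levels protects none. For Cressie–Read divergences of order $p>0$, the convex minorant of the level function determines the guarantee, exactly if $p\le1$ and up to the factor $p^{p/(p-1)}$ if $p>1$.

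## 1 Introduction

Recovery risk measures were designed to give creditors a guarantee. If assets $A$ and liabilities $L$ pass the RecAV@R test with level function $\gamma$, then $\mathbb P(A<\lambda L)\le\gamma(\lambda)$ for every recovery level $\lambda$ [1]. Plückebaum and Weber [2] replace AV@R by optimized certainty equivalents and study the resulting Recovery OCEs. They observe that the added flexibility comes at the expense of the direct probability interpretation, and they leave the choice of utilities to the decision maker. This raises a basic question: what does a creditor gain from a Recovery OCE test?

We answer this question for a test that is applied repeatedly. A firm starts with a capital buffer and writes business in every period. Conditionally on the past, each period's business must pass the test on its own, as under a premium principle or a risk limit. The firm may otherwise choose distributions, sizes and serial dependence freely. We study the worst-case probability that its assets ever cover less than the fraction $\lambda$ of its accumulated liabilities. In this setting the comparison made in [2] is reversed. RecAV@R gives no guarantee, whereas suitable nonlinear utilities give explicit ones.

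Our first contribution concerns a single OCE. For finite utilities with log-concave derivative, Theorem 3.2.1 gives the worst-case ruin probability in closed form. This class contains AV@R and all the power-divergence OCEs of [2]. Theorem 3.3.1 covers every OCE, with no smoothness or growth assumption, and determines the worst-case probability up to absolute constants. It yields a necessary and sufficient condition for an OCE to control ruin.

Our second contribution concerns the interaction of recovery regimes. Theorem 4.1.1 decides, for every finite specification and every recovery level, whether a lifetime guarantee exists. Regimes can jointly protect a level that none of them protects alone. Theorem 4.2.1 treats the Cressie–Read family with arbitrary level functions. The convex hull that describes redundancy in [2] turns out to give the size of the guarantee, exactly for orders $0<p\le1$ and up to a factor depending only on $p$ for $p>1$.

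Section 2 sets up the model. Section 3 treats a single OCE, and Section 4 treats several regimes. Section 5 evaluates the guarantees for the entropic specification used in [2]. The longer proofs are in the appendix.

### 1.1 Related Literature

Recovery risk measures are due to Munari, Weber and Wilhelmy [1]. For OCEs and their duality we refer to Ben-Tal and Teboulle [3]. The results of [1, 2] concern one period. We use the framework of [2], and the upper bound in Section 4.2 uses its convexity argument for screening regimes.

Two cases of our closed formula are classical. For exponential utility it is Lundberg's inequality in the martingale form of Gerber [4], which underlies Bühlmann's derivation of premiums from a ruin target [5]. The entropic upper bounds in Section 4.2 are likewise instances of exponential line-crossing inequalities; see Howard et al. [6]. For quadratic utility the formula gives the inequality of Dubins and Savage [7], which Kallenberg [8] and Khan [9] extended to other moments. To our knowledge, the formula for general log-concave marginal utility, the two-sided estimate and the classifications are new.

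Bounding a gambling problem by a supermartingale and matching the bound with bold bets is the method of Dubins and Savage [10]. Koolen, Pérez-Ortiz and Lardy [11] obtain a bound of the form $1-\exp(-\int\cdots)$ for supermartingales above a deterministic floor. Their extremal process makes repeated all-or-nothing bets, as does ours in Lemma 3.1.1(ii). Under a utility constraint, partial losses and rare gains compete with such bets, and bold betting is not always optimal.

Integrated tails also govern ruin for a fixed heavy-tailed claim distribution [12]. An integral condition similar to ours appears in the sufficient conditions for transience of Foss and Denisov [13], where the drift is bounded away from zero. The supremum over the number of large losses in Theorem 3.3.1 was suggested by Latała's two-sided moment estimates [14]. Foster and Hart [15] give a different long-run interpretation of a risk functional, based on a rule that compares each gamble with current wealth.

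## 2 Repeated Recovery Tests

### 2.1 Recovery OCE Risk Measures

Let $\mathcal U_0$ be the class of closed, concave, nondecreasing functions $u:\mathbb R\to[-\infty,\infty)$ with $u(0)=0$ and $u(x)\le x$. The *loss function* and the *divergence function* of $u$ are
$$
\ell(x):=-u(-x),\qquad \phi(z):=\sup_{x\in\mathbb R}\{zx-\ell(x)\}.
$$
On $(0,\infty)$, the ratio $\ell(x)/x$ is nondecreasing and at least one. Moreover, $\phi\ge0$, $\phi(1)=0$ and $\phi(0)=\sup u$. The OCE risk measure is
$$
\rho_u(X):=\inf_{m\in\mathbb R}\{\mathbb E[\ell(m-X)]-m\},\qquad X\in L^\infty. \tag{2.1}
$$
It is a law-invariant convex risk measure with $\rho_u(0)=0$, and it decreases when $u$ increases. The infimum is attained if $u$ is finite [2, Section 2.1].

A *density* is a random variable $Z\ge0$ with $\mathbb E[Z]=1$. Fenchel's inequality gives
$$
\rho_u(X)\ge\sup_{Z\text{ density}}\{\mathbb E[-ZX]-\mathbb E[\phi(Z)]\}. \tag{2.2}
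$$
Equality holds if $\phi$ is finite near $1$ [3, Theorem 4.2].

A Recovery OCE is given by utilities $u_{\gamma(r)}\in\mathcal U_0$, $r\in[0,1]$, that are pointwise nondecreasing in $r$. A pair $(A,L)\in L^\infty\times L^\infty_+$ is *acceptable* if
$$
\rho_{u_{\gamma(r)}}(A-rL)\le0\qquad\text{for all }r\in[0,1]. \tag{2.3}
$$
This is the condition $\operatorname{Rec}\rho_{\mathfrak u,\gamma}(A-L,L)\le0$ of [2]. It depends only on the joint law of $(A,L)$. RecAV@R corresponds to the loss functions $x^+/\gamma(r)$ with $\gamma(r)\in(0,1)$.

### 2.2 Lifetime Guarantees

**Definition 2.2.1.** A *compliant plan* is an adapted sequence $(\Delta A_t,\Delta L_t)_{t\ge1}$ in $L^\infty\times L^\infty_+$, on some filtered probability space, such that the conditional law of $(\Delta A_t,\Delta L_t)$ given $\mathcal F_{t-1}$ is almost surely acceptable. For $c\ge0$ and $\lambda\in[0,1]$, the *lifetime guarantee* is
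$$
\Gamma(c,\lambda):=\sup\ \mathbb P\Big(c+\sum_{s=1}^t(\Delta A_s-\lambda\Delta L_s)<0\text{ for some }t\Big),
$$
where the supremum runs over all compliant plans. The level $\lambda$ is *protected* if $\Gamma(c,\lambda)\to0$ as $c\to\infty$.

Suppose the firm starts with $A_0\ge\lambda L_0$. Then $\Gamma(A_0-\lambda L_0,\lambda)$ is the best possible bound on the probability that $A_t<\lambda L_t$ at some date. It therefore bounds the probability that creditors of equal rank recover less than $\lambda$, whenever the firm is wound up.

**Definition 2.2.2.** For $u\in\mathcal U_0$, the *ruin function* is
$$
\psi_u(c):=\sup\ \mathbb P(c+X_1+\dots+X_t<0\text{ for some }t).
$$
The supremum runs over all adapted sequences in $L^\infty$ whose conditional laws almost surely satisfy $\rho_u\le0$. We call $u$ *protective* if $\psi_u(c)\to0$ as $c\to\infty$.

Taking $\Delta L_t=0$ for the first inequality, and $r=\lambda$ in (2.3) for the second, gives
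$$
\psi_{u_{\gamma(0)}}(c)\le\Gamma(c,\lambda)\le\psi_{u_{\gamma(\lambda)}}(c). \tag{2.4}
$$

**Remark 2.2.3.** The test gives no credit for capital that the firm already holds. If a single OCE test were applied to total equity, the firm could give up its buffer in the first period. No guarantee would remain for any finite utility, since $\psi_u(0)=1$ by (3.2) below.

## 3 Ruin under a Single OCE

Fix $u\in\mathcal U_0$. With the convention $1/\infty=0$, define
$$
H(c):=\int_c^\infty\frac{dx}{\ell(x)},\qquad \Psi_u(c):=1-e^{-H(c)},\qquad e_K(x):=K(e^{x/K}-1). \tag{3.1}
$$
The function $e_K$ is the entropic loss function with risk tolerance $K>0$. It is nonincreasing in $K$.

### 3.1 Plans That Lead to Ruin

In the next lemma, $\psi$ stands for either $\psi_u$ or $\Gamma(\cdot,\lambda)$. In the first case, $X$ is called *admissible* if $\rho_u(X)\le0$. In the second case, it is admissible if $X=A-\lambda L$ for an acceptable pair. We write $C_t:=c+X_1+\dots+X_t$.

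**Lemma 3.1.1.**

(i) We have $\psi(c+d)\ge\psi(c)\psi(d)$. Either $\psi(c)\to0$ as $c\to\infty$, or $\psi\equiv1$.

(ii) Let $\beta:(0,\infty)\to(0,\infty]$ be nondecreasing. Suppose that $\delta-x\mathbf 1_B$ is admissible whenever $\delta,x>0$ and $\mathbb P(B)\le\delta/\beta(x)$. Then $\psi(c)\ge1-\exp(-\int_c^\infty dx/\beta(x))$.

(iii) If $X\ge-k$ is admissible and $\mathbb E[e^{-X/K}]>1$ for some $K>0$, then $\psi(c)\ge e^{-(c+k)/K}$.

(iv) Let $x,v\in\mathbb R$ and $K>0$ satisfy $v>K(1-e^{-x/K})$, and put $X_\pi:=x\mathbf 1_B-\pi v$ with $\mathbb P(B)=\pi$. Then $\mathbb E[e^{-X_\pi/K}]>1$ for all small $\pi>0$. If these positions are admissible, then $\psi(c)\ge e^{-(c+x^-)/K}$.

*Proof.* (i) Independent plans can be run one after another, and zero increments are always allowed. Run a plan for the buffer $c$ up to a large fixed date, using zero increments once the cumulative loss exceeds $c$. Then run a plan for $d$. This proves the inequality.

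The function $\psi$ is nonincreasing. Suppose that $\inf\psi>\varepsilon>0$. From every buffer, some plan of finite length causes ruin with probability at least $\varepsilon$. The buffer at its end is bounded by a constant, so we may continue with such a plan for that constant. After $n$ rounds, the survival probability is at most $(1-\varepsilon)^n$.

(ii) At the buffer $c+n\delta$, use $x_n:=c+(n+2)\delta$ and $\mathbb P(B)=\min\{1,\delta/\beta(x_n)\}$. Either ruin occurs or the buffer grows by $\delta$. The survival probability is at most
$$
\exp\Big(-\sum_{n\ge0}\frac{\delta}{\beta(x_n)}\Big)\le\exp\Big(-\int_{c+2\delta}^\infty\frac{dx}{\beta(x)}\Big).
$$
Now let $\delta\downarrow0$.

(iii) Use independent copies of $X$, and let $T$ be the time of ruin. Then $e^{-C_{t\wedge T}/K}$ is a submartingale bounded by $e^{k/K}$. Since $\mathbb P(X<0)>0$, the probability of ruin from any bounded range of buffers is bounded away from zero. Hence $C_t\to\infty$ almost surely on $\{T=\infty\}$. Bounded convergence gives $e^{-c/K}\le e^{k/K}\mathbb P(T<\infty)$.

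(iv) The function $\pi\mapsto\mathbb E[e^{-X_\pi/K}]=e^{\pi v/K}(1-\pi+\pi e^{-x/K})$ equals one at zero and has a positive derivative there. Apply (iii) with $k=x^-+\pi|v|$ and let $\pi\downarrow0$. ∎

For $\psi_u$, part (ii) applies with $\beta=\ell$, as the choice $m=\delta$ in (2.1) shows. If $v=u(x)$ is finite, the choice $m=-\pi v$ shows that $X_\pi$ is admissible. Taking $K=v=u(x)$ with $x\to\infty$ in (iv), we obtain
$$
\psi_u(c)\ge\Psi_u(c),\qquad\text{and}\qquad\psi_u(c)\ge e^{-c/\sup u}\quad\text{if }\sup u\in(0,\infty]. \tag{3.2}
$$
The first bound comes from steady gains and rare catastrophes. The second comes from steady losses and rare windfalls.

### 3.2 Exact Ruin Functions

Each of these two plans is optimal for a large class of utilities.

**Theorem 3.2.1 (Sharp Lundberg inequality for OCEs).** Let $u\in\mathcal U_0$.

(i) If $u$ is finite and the right derivative of $\ell$ is log-concave, then
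$$
\psi_u(c)=1-\exp\Big(-\int_c^\infty\frac{dx}{|u(-x)|}\Big),\qquad c\ge0.
$$

(ii) If $M:=\sup u\in(0,\infty)$ and $\ell\ge e_M$, then $\psi_u(c)=e^{-c/M}$ for all $c\ge0$.

In (i), the derivative is allowed to vanish on a half-line.

*Proof.* The lower bounds are in (3.2). For the loss function $e_M$, the formula in (i) equals $e^{-c/M}$, so the upper bound in (ii) follows from (i) by comparison. It remains to prove the upper bound in (i). We may assume that $H$ is finite on $(0,\infty)$.

Let $f$ be the right derivative of $\ell$, so that $f(0-)\le1\le f(0)$. Put $U:=e^{-H}$ on $(0,\infty)$ and $U:=0$ on $(-\infty,0]$. Since $\ell(x)\le f(1)x$ on $[0,1]$, we have $H(0+)=\infty$. Thus $U$ is continuous.

*Step 1: $U$ is concave and $U'$ is log-convex on $(0,\infty)$.* There we have
$$
U'=\frac U\ell,\qquad a:=-\frac{U''}{U'}=\frac{f-1}{\ell}\ge0 .
$$
The right derivative $k$ of $\log f$ is nonincreasing. Hence
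$$
f(c)-1\ge f(c)-f(0)=\int_0^ck f\,dx\ge k(c)\ell(c),
$$
which says that $a\ge k$. The function $a$ is locally Lipschitz, and $a'=(k-a)f/\ell\le0$ almost everywhere. So $a$ is nonincreasing, which proves the claim.

*Step 2: a tangent inequality.* We show that
$$
U(c-x)\ge U(c)-U'(c)\ell(x)\qquad\text{for all }c>0,\ x\in\mathbb R. \tag{3.3}
$$
Let $G(x)$ be the left side minus the right side. Since $U'(c)\ell(c)=U(c)$, we have $G(0)=G(c)=0$ and $G\ge0$ on $[c,\infty)$. For $x<c$, the right derivative of $G$ has the sign of
$$
D(x):=\log f(x)-\log U'(c-x)+\log U'(c)\in[-\infty,\infty).
$$
By Step 1, $D$ is concave, and $D(0)=\log f(0)\ge0$. Hence $G$ is first nondecreasing and then nonincreasing on $[0,c]$, so $G\ge0$ there.

Suppose that $D(x_0)>0$ for some $x_0<0$. Then $f(x_0)>0$, so the log-concave function $f$ is continuous at $0$. This gives $f(0)=1$ and $D(0)=0$. Concavity now forces $D<0$ on $(0,c)$, contradicting $G(0)=G(c)$. Therefore $G$ is nonincreasing on $(-\infty,0]$, and (3.3) follows.

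*Step 3: the cash level can be taken nonnegative.* Let $\rho_u(X)\le0$, and choose $m$ with $\mathbb E[\ell(m-X)]\le m$. Suppose that $m<0$. Log-concavity gives $f(m)f(s)\le f(0)f(s+m)$ for $s\ge0$, and the reverse inequality for $s\le0$. Integrating from $0$ to $-X$ and taking expectations yields
$$
f(m)\,\mathbb E[\ell(-X)]\le f(0)\big(\mathbb E[\ell(m-X)]-\ell(m)\big)\le f(0)\big(m-\ell(m)\big)\le0 .
$$
If $f(m)=0$, this forces $\ell(m)=m$. Then $f=1$ on $(m,0)$, which contradicts right-continuity at $m$. Hence $f(m)>0$ and $\mathbb E[\ell(-X)]\le0$, so $m$ may be replaced by $0$.

*Step 4: conclusion.* Let $c>0$, and let $X$ and $m\ge0$ be as in Step 3. Apply (3.3) at $c+m$ with $x=m-X$, and then use the concavity of $U$:
$$
\mathbb E[U(c+X)]\ge U(c+m)-mU'(c+m)\ge U(c).
$$
For $c\le0$, the inequality $\mathbb E[U(c+X)]\ge U(c)$ is trivial. Applied to conditional laws, it shows that $1-U(C_t)$ is a nonnegative supermartingale. This supermartingale equals one at ruin, so the maximal inequality gives $\psi_u(c)\le1-U(c)$. ∎

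**Remark 3.2.2.**

(i) For smooth, strictly increasing $u$, the first hypothesis means that absolute risk aversion is nondecreasing. The second holds if $u$ is bounded above and absolute risk aversion is nonincreasing. Indeed, $M-u(x)=\int_0^\infty u'(x+s)\,ds$ is then log-convex, and hence at least $Me^{-x/M}$.

(ii) For $\ell=e_\theta$, we obtain Lundberg's bound $e^{-c/\theta}$. For $\ell(x)=\frac\theta2\big(((1+x/\theta)^+)^2-1\big)$, we obtain $(1+c/(2\theta))^{-1}$. This contains the Dubins–Savage inequality, because $\mathbb E[X]\ge\operatorname{Var}(X)/(2\theta)$ implies $\rho_u(X)\le0$. For AV@R the integral diverges, and $\psi_u\equiv1$.

(iii) For protective $u$, the formula in part (i) of the theorem can be inverted: $\ell=(1-\psi_u)/(-\psi_u')$ on $(0,\infty)$. A target ruin function thus determines the utility of losses.

(iv) Since $\mathbb E[u(X)]\ge0$ implies $\rho_u(X)\le0$, all upper bounds in this section also apply to the zero-utility premium principle.

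### 3.3 Arbitrary Utilities

In general, ruin may be cheapest through several large losses or through many small ones. The second possibility is measured by
$$
\tau:=\inf\{K>0:\ \ell(x)\ge e_K(x)\text{ for all }x\le K\}\in[0,\infty].
$$
For $c>0$, with $c/0=\infty$ and $c/\infty=0$, put
$$
\Xi_u(c):=\max\Big\{e^{-1-c/\tau},\ \sup_{n\in\mathbb N}\Psi_u(c/n)^n\Big\}.
$$
Up to absolute constants, no plan does better than these possibilities.

**Theorem 3.3.1 (Two-sided estimate).** For every $u\in\mathcal U_0$ and every $c>0$,
$$
\Xi_u(c)\le\psi_u(c)\le16\,\Xi_u(c/16).
$$

*Proof idea.* The lower bound follows from Lemma 3.1.1. If $\Xi_u(c)$ is small, then $\ell$ dominates an exponential loss function up to $2c$. We continue this minorant beyond $2c$ so that its derivative stays log-concave and the integral of its reciprocal stays under control. Theorem 3.2.1 then applies to the minorant. The full proof is in Appendix A.1.

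The qualitative content is easiest to state through three conditions on the divergence function:

- **(D0)** $\phi$ is finite on $[0,z_0]$ for some $z_0>1$.
- **(D1)** $\phi(z)=O((z-1)^2)$ as $z\to1$.
- **(D2)** $\displaystyle\int_1^\infty\frac{\log(1+\phi(z))}{z^2}\,dz<\infty$.

In the presence of (D1) or (D2), condition (D0) only says that $\phi(0)<\infty$.

**Corollary 3.3.2 (OCEs that control ruin).** For $u\in\mathcal U_0$, the following are equivalent:

(i) $u$ is protective.

(ii) $\tau<\infty$ and $H(1)<\infty$.

(iii) $\phi$ satisfies (D0), (D1) and (D2).

If these statements fail, then $\psi_u\equiv1$.

*Proof.* See Appendix A.2. ∎

None of the three conditions can be dropped. The Burg divergence $z-1-\log z$ fails only (D0). The total variation divergence, $|z-1|$ for $z\ge0$, fails only (D1). AV@R fails only (D2).

## 4 Lifetime Guarantees with Several Recovery Regimes

### 4.1 Protected Levels of Finite Specifications

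Consider a finite recovery specification with levels $0=r_0<r_1<\dots<r_n=1$ and utilities $u_1\le\dots\le u_n$ in $\mathcal U_0$. Here $u_k$ is used on $(r_{k-1},r_k]$, and $u_1$ is also used at $0$. Write $\rho_k,\ell_k,\phi_k,H_k$ for the objects associated with $u_k$. By monotonicity, (2.3) reduces to
$$
\rho_k(A-r_kL)\le0,\qquad k=1,\dots,n.
$$

At full recovery, the lower regimes add nothing:
$$
\Gamma(c,1)=\psi_{u_n}(c). \tag{4.1}
$$
To see this, take a sequence $(X_t)$ as in Definition 2.2.2 for $u_n$. Set $\Delta L_t:=\|X_t\|_\infty/(1-r_{n-1})$ and $\Delta A_t:=X_t+\Delta L_t$. All lower regimes then evaluate nonnegative positions, so the plan is compliant. The reverse inequality is in (2.4).

At intermediate levels, the regimes interact.

**Theorem 4.1.1 (Classification of protected levels).** Let $\lambda\in[0,1]$ and $j:=\min\{k\ge1:r_k\ge\lambda\}$. If $\lambda<1$, let $i:=\min\{k\ge1:r_k>\lambda\}$. The level $\lambda$ is protected if and only if $\phi_j$ satisfies (D0) and (D2), and at least one of the following holds:

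(a) $\phi_j$ satisfies (D1).

(b) $\lambda<1$, $\phi_1$ satisfies (D1), and $\phi_i$ satisfies (D0).

If $\lambda$ is not protected, then $\Gamma(c,\lambda)=1$ for every $c\ge0$.

*Proof idea.* By booking its losses as liabilities, the firm satisfies all regimes below $j$. The remaining regimes see these losses enlarged by at most a constant factor. Hence (D0) and (D2) must hold in regime $j$ itself. For sufficiency in case (b), we split each density into three parts. Regime $1$ controls the small fluctuations, regime $j$ controls the large ones, and regime $i$ offsets the difference in recovery levels. The full proof is in Appendix A.3.

**Remark 4.1.2.** Take $n=2$, $\phi_1(z)=z\log z-z+1$ and $\phi_2(z)=\phi_1(z)+|z-1|$. Every level $\lambda<1$ is protected, although the worst-case probability of default is one. For $r_1<\lambda<1$, neither regime suffices alone. The first permits the deterministic loss-making business $A=r_1L$, and the second fails (D1).

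### 4.2 The Cressie–Read Family

For $p\in\mathbb R\setminus\{0,1\}$ and $z>0$, let
$$
\phi^{(p)}(z):=\frac{z^p-pz+p-1}{p(p-1)} .
$$
The cases $p\in\{0,1\}$ and $z=0$ are defined by taking limits, and $\phi^{(p)}=\infty$ on $(-\infty,0)$. Let $u^{(p)}$ be the associated utility.

Fix a nondecreasing function $\theta:[0,1]\to(0,\infty)$. At level $r$ we use the divergence $\theta(r)\phi^{(p)}$, whose utility is $\theta(r)u^{(p)}(\cdot/\theta(r))$. Let $\vartheta$ be the closed convex minorant of $\theta$, that is, the supremum of its affine minorants on $[0,1]$.

**Theorem 4.2.1 (The convex minorant determines the guarantee).** Let $c\ge0$ and $\lambda\in[0,1]$, and put $y:=c/\vartheta(\lambda)$.

(i) If $p\le0$, then $\Gamma(c,\lambda)=1$.

(ii) If $0<p\le1$, then $\Gamma(c,\lambda)=e^{-py}$.

(iii) If $p>1$, put $q:=p/(p-1)$ and $\pi_p(y):=(1+p(p-1)y)^{-1/(p-1)}$. Then
$$
\pi_p(y)\le\Gamma(c,\lambda)\le1-\exp\Big(-\int_y^\infty\frac{p\,dx}{(1+(p-1)x)^q-1}\Big)\le p^q\,\pi_p(y).
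$$
The middle inequality is an equality if $\vartheta(\lambda)=\theta(0)$, or if $\lambda=1$ and the specification is finite.

*Proof.* Write $u=u^{(p)}$. If $p\le0$, then $\sup u=\phi^{(p)}(0)=\infty$, and (i) follows from (2.4) and (3.2). Let $p>0$, so that $\sup u=1/p$.

*Upper bounds.* Let $(A,L)$ be acceptable. The function $(r,s)\mapsto s\rho_u((A-rL)/s)$ is convex and continuous on $[0,1]\times[\theta(0),\infty)$, and it is nonincreasing in $s$. It is nonpositive on the epigraph of $\theta$. Hence it is nonpositive on the closed convex hull of that set, which is the epigraph of $\vartheta$. Thus $\rho_u((A-\lambda L)/\vartheta(\lambda))\le0$, and
$$
\Gamma(c,\lambda)\le\psi_u(y).
$$

For $0<p<1$, the inequality $\phi^{(p)}\le\phi^{(1)}/p$ is a rearrangement of $z^{p-1}\ge1+(p-1)\log z$. Hence $\ell\ge e_{1/p}$ for $0<p\le1$, and Theorem 3.2.1(ii) gives $\psi_u(y)=e^{-py}$.

For $p>1$, we have
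$$
\ell(x)=\frac{\big((1+(p-1)x)^+\big)^q-1}{p}.
$$
Its derivative is log-concave, so Theorem 3.2.1(i) gives the middle inequality in (iii). The equality cases follow from (2.4) and (4.1).

For the last inequality, put $z:=1+(p-1)y$ and $W(y):=1-pz^{1-q}$. Then $W'\ell=1-z^{-q}\ge W$. If $W(y)>0$, integration gives $H(y)\le-\log W(y)$. In either case,
$$
\Psi_u(y)\le pz^{1-q}=p^q(pz)^{1-q}\le p^q\pi_p(y).
$$

*Lower bounds.* Fix $0<\theta_0<\vartheta(\lambda)$. There is $\sigma\ge0$ such that
$$
\theta_0+\sigma(r-\lambda)\le\theta(r)\qquad\text{for all }r\in[0,1].
$$
The slope can be taken nonnegative because a decreasing affine minorant lies below the constant minorant $\theta(0)$. In both constructions below, $A:=X+\lambda L$.

For (ii), fix $0<w<1/p$ and $x>0$ with $u(x/\theta(1))\ge w$. With $\mathbb P(B)=\pi$, set
$$
X:=x\mathbf 1_B-\pi w\theta_0,\qquad L:=\pi w\sigma .
$$
Then $(A-rL)/\theta(r)\ge(x/\theta(1))\mathbf 1_B-\pi w$. The right side has $\rho_u\le0$, by the choice $m=-\pi w$. So $X$ is admissible, and Lemma 3.1.1(iv) with $K=v=w\theta_0$ gives $\Gamma(c,\lambda)\ge e^{-c/(w\theta_0)}$. Let $w\uparrow1/p$ and $\theta_0\uparrow\vartheta(\lambda)$.

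For (iii), one period suffices. Let $\mathbb P(B)=\pi\in(0,1)$ and
$$
d:=\frac{\pi^{1-p}-1}{p(p-1)},\qquad m:=(p-1)d,\qquad N:=m+\frac1{p-1}.
$$
The position $V:=N\mathbf 1_{B^c}-d\mathbf 1_B$ satisfies $\mathbb E[\ell(m-V)]=(\pi^{1-p}-1)/p=m$, so $\rho_u(V)\le0$. Set
$$
X:=\theta(1)N\mathbf 1_{B^c}-\theta_0d\,\mathbf 1_B,\qquad L:=\sigma d\,\mathbf 1_B .
$$
Then $A-rL\ge\theta(r)V$ for all $r$, so $X$ is admissible. If $\pi<\pi_p(c/\theta_0)$, then $\theta_0d>c$ and ruin occurs on $B$. Letting $\pi\uparrow\pi_p(c/\theta_0)$ and $\theta_0\uparrow\vartheta(\lambda)$ completes the proof. ∎

**Remark 4.2.2.** The proof shows that $\theta$ and $\vartheta$ define the same test. For $0<p\le1$, the guarantee in turn determines $\vartheta$. Two level functions therefore give the same lifetime guarantees exactly when they define the same test. For $p>1$, the lower bound uses a single period. An infinite horizon thus raises the worst-case probability by at most the factor $p^{p/(p-1)}$, which is $4$ in the quadratic case.

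## 5 Numerical Illustration

The entropic specification in the numerical study of [2] has the regimes
$$
(r,\theta)\in\{(0.8,\tfrac1{21}),\ (0.85,\tfrac1{16}),\ (0.9,\tfrac1{13}),\ (1,\tfrac18)\}.
$$
For an initial balance sheet with $A_0=1$ and $L_0=0.6$, Theorem 4.2.1(ii) gives the following values.

| $\lambda$ | $c=A_0-\lambda L_0$ | $\vartheta(\lambda)$ | $\Gamma(c,\lambda)$ |
|---|---|---|---|
| 1.00 | 0.40 | 1/8 | $4.1\times10^{-2}$ |
| 0.90 | 0.46 | 1/13 | $2.5\times10^{-3}$ |
| 0.85 | 0.49 | 17/273 | $3.8\times10^{-4}$ |
| 0.80 | 0.52 | 1/21 | $1.8\times10^{-5}$ |

At $\lambda=0.85$, where [2] finds a redundant regime, the guarantee is set by the two neighbouring regimes. With the same scale parameters and the truncated-quadratic divergence, the worst-case probability of default is $2/5.2\approx0.38$. Under RecAV@R with any positive tail levels, every entry in the last column equals one, by (2.4) and (3.2).

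## 6 Conclusions

When each period's business must pass the test, a Recovery OCE has a precise meaning in terms of probabilities. For a single OCE, the worst-case ruin probability is known in closed form for two large classes of utilities, and up to absolute constants for all utilities. Three conditions on the divergence functions decide which levels of a finite specification are protected. In the Cressie–Read family, the convex minorant of the level function governs the size of the guarantee, so the test can be calibrated to probability targets.

Two questions are not settled here. One is the exact guarantee at intermediate levels for $p>1$. The other is the classification of protected levels for a continuum of unrelated utilities.

## Appendix A: Additional Proofs

### A.1 Proof of Theorem 3.3.1

*Lower bound.* Lemma 3.1.1(i) and (3.2) give $\psi_u(c)\ge\Psi_u(c/n)^n$. If $0<K<\tau$, there is $x\ge-K$ with $u(x)>K(1-e^{-x/K})$. Lemma 3.1.1(iv) with $v=u(x)$ yields $\psi_u(c)\ge e^{-1-c/K}$. Now let $K\uparrow\tau$.

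*Upper bound.* We show that $\psi_u(16c)\le16\,\Xi_u(c)$. This is trivial if $\Xi_u(c)\ge e^{-2}$. It therefore suffices to prove $\psi_u(16c)\le16e^{-t}$ for every real $t>2$ with $\Xi_u(c)\le e^{-t}$. Fix such a $t$ and put $K:=8c/t$.

*Step 1: $\ell\ge e_K$ on $(-\infty,2c]$.* Since $1+c/\tau\ge t$, we have $\tau\le c/(t-1)<K$. Choose $K_0<K$ with $\ell\ge e_{K_0}$ on $(-\infty,K_0]$. Then $\ell\ge e_K$ on this half-line. For $K_0\le x\le K$, convexity gives
$$
\ell(x)\ge x\,\ell(K_0)/K_0\ge(e-1)x\ge e_K(x).
$$

Next, let $0<x\le c$ and $n:=\lceil c/x\rceil\le2c/x$. Then
$$
\Psi_u(x)\le\Psi_u(c/n)\le e^{-t/n}\le e^{-4x/K}.
$$
We also have
$$
\frac{x}{\ell(2x)}\le H(x)=-\log(1-\Psi_u(x))\le\frac{\Psi_u(x)}{1-\Psi_u(x)}. \tag{A.1}
$$
For $K\le y\le2c$, the choice $x=y/2$ now gives
$$
\ell(y)\ge\frac y2\,(e^{2y/K}-1)\ge y\,(e^{y/K}-1)\ge e_K(y).
$$
This proves the claim. Applying (A.1) at $x=c$, where $\Psi_u(c)\le e^{-t}$, we also obtain
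$$
H(c)\le\frac1{e^t-1},\qquad\ell(2c)\ge c\,(e^t-1). \tag{A.2}
$$

*Step 2: a minorant with log-concave derivative.* We use a standard concave regularization. For $x\ge0$, let
$$
g(x):=\inf_{y\ge2c}\frac{\ell(y)}{2y}\Big(1+\frac xy\Big).
$$
This function is concave and nondecreasing, or identically $\infty$. By (A.2), $g(0)=\ell(2c)/(4c)>1$. Define
$$
f(x):=\begin{cases}e^{x/K},&x\le0,\\ \min\{e^{x/K},g(x)\},&x>0,\end{cases}
\qquad\tilde\ell(x):=\int_0^xf(s)\,ds .
$$
The function $f$ is nondecreasing and equals $e^{x/K}$ on a neighbourhood of $(-\infty,0]$. It is log-concave on $(0,\infty)$, and hence on $\mathbb R$. Thus $\tilde\ell$ is the loss function of a utility $\tilde u$ to which Theorem 3.2.1(i) applies.

On $(-\infty,2c]$, Step 1 gives $\tilde\ell\le e_K\le\ell$. For $x\ge2c$, the choice $y=x$ in the definition of $g$ gives $\tilde\ell(x)\le xg(x)\le\ell(x)$. Hence $\psi_u\le\psi_{\tilde u}$. Since $\tilde\ell(2x)\ge xf(x)$ for $x>0$, Theorem 3.2.1(i) yields
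$$
\psi_u(16c)\le\int_{16c}^\infty\frac{dx}{\tilde\ell(x)}\le2\int_{8c}^\infty\frac{e^{-x/K}}{x}\,dx+2\int_{8c}^\infty\frac{dx}{x\,g(x)}. \tag{A.3}
$$

*Step 3: the two integrals.* As $8c/K=t$, the first term on the right of (A.3) is at most $2e^{-t}/t\le e^{-t}$.

Let $x\ge2c$. In the definition of $g(x)$, a term with $y\le x$ is at least $x\ell(y)/(2y^2)$, and a term with $y\ge x$ is at least $\ell(x)/(2x)$. Moreover, $\int_{y/2}^y s\,ds/\ell(s)\ge3y^2/(8\ell(y))$. Therefore
$$
\frac1{g(x)}\le\frac2x\sup_{2c\le y\le x}\frac{y^2}{\ell(y)}\le\frac{16}{3x}\int_c^x\frac{s\,ds}{\ell(s)} .
$$
By Tonelli's theorem, the second term on the right of (A.3) is at most $\frac{32}3H(c)$. Together with (A.2) and $t>2$, this gives
$$
\psi_u(16c)\le e^{-t}\Big(1+\frac{32}{3(1-e^{-2})}\Big)\le16e^{-t}.\qquad∎
$$

### A.2 Proof of Corollary 3.3.2

*(i) is equivalent to (ii).* If $\tau=\infty$ or $H(1)=\infty$, then $\Xi_u\ge e^{-1}$ everywhere. Theorem 3.3.1 and Lemma 3.1.1(i) then give $\psi_u\equiv1$.

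Suppose that (ii) holds, and put $\varepsilon:=e^{-H(1)}$. Since $\ell(x)\ge x$, we have $1-\Psi_u(x)\ge\varepsilon\min\{x,1\}$. Let $c\ge1$. For $n\ge\sqrt c$, it follows that $\Psi_u(c/n)^n\le e^{-\varepsilon\sqrt c}$. For $n\le\sqrt c$, we have $\Psi_u(c/n)^n\le\Psi_u(\sqrt c)$. Hence $\Xi_u(c)\to0$, and $u$ is protective by Theorem 3.3.1.

*$H(1)<\infty$ is equivalent to (D2).* For $z\ge1$, let $x(z):=\sup\{x\ge0:\ell(x)\le zx\}$. Tonelli's theorem gives
$$
H(1)=\int_1^\infty\frac{dx}{x}\int_{\ell(x)/x}^\infty\frac{dz}{z^2}=\int_1^\infty\frac{\log^+x(z)}{z^2}\,dz .
$$
The definition of $\phi$ gives $\phi(z)\le z\,x(z)\le\phi(2z)$. Consequently,
$$
\log^+x(z)\le\log(1+\phi(2z)),\qquad\log(1+\phi(z))\le\log(2z)+\log^+x(z),
$$
which proves the equivalence.

*The condition on $\tau$.* The nonnegative convex functions $\ell(x)-x$ and $\phi(1+v)$ are conjugate and vanish at zero. Hence (D1) holds if and only if $\ell(x)-x\ge\varepsilon x^2$ near zero for some $\varepsilon>0$. If $\tau<\infty$, this inequality holds and $u$ is bounded above. So $\tau<\infty$ implies (D0) and (D1).

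Conversely, assume (iii). Since $H(1)<\infty$, we have $\ell(x)/x\to\infty$. Choose $N>2\sup u$ with $\ell(N)\ge2N$. By (D1) and convexity, there is $K\ge N$ with $\ell(x)\ge x+x^2/K$ on $[-N,N]$. We use that $e_K(x)\le x+x^2/K$ for $x\le K$, and that $e_K(x)\le x+x^2/(2K)$ for $x\le0$.

- On $[-N,N]$, we get $\ell\ge e_K$ directly.
- On $[N,K]$, we have $\ell(x)\ge2x\ge e_K(x)$.
- On $(-\infty,-N]$, we have $e_K(x)\le e_K(-N)\le-N/2\le\ell(x)$.

Thus $\tau\le K$. ∎

### A.3 Proof of Theorem 4.1.1

The last assertion is Lemma 3.1.1(i). If $j=1$, then $\Gamma(\cdot,\lambda)=\psi_{u_1}$ by (2.4), and (b) implies (a). The theorem then reduces to Corollary 3.3.2. Let $j\ge2$, and put
$$
h:=\lambda-r_{j-1}>0,\qquad\kappa:=1+\frac{1-\lambda}{h}.
$$

*Necessity.* Let $W,V\ge0$ be bounded, with $\rho_j(W-\kappa V)\le0$. Then $X:=W-V$ is admissible. Indeed, take $L:=V/h$ and $A:=X+\lambda L$. For $k<j$, we have $A-r_kL\ge0$. For $k\ge j$, we have $A-r_kL\ge W-\kappa V$ and $\rho_k\le\rho_j$.

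It follows that Lemma 3.1.1(ii) applies with $\beta(x)=\ell_j(\kappa x)$. Likewise, Lemma 3.1.1(iv) applies with $K=v=u_j(x)/\kappa$ whenever $u_j(x)>0$. For $c>0$, we obtain
$$
\Gamma(c,\lambda)\ge\max\big\{1-e^{-H_j(\kappa c)/\kappa},\ e^{-\kappa c/\sup u_j}\big\}.
$$
Now let $\lambda$ be protected. Then $H_j(1)<\infty$ and $\sup u_j<\infty$, so $\phi_j$ satisfies (D2) and (D0) by Appendix A.2. By (2.4), $u_1$ is protective, so $\phi_1$ satisfies (D1).

Suppose that (a) and (b) both fail. Then either $\lambda=1$, or $\phi_i$ fails (D0) and hence $i=j+1$. In both cases $\lambda=r_j$. Since $\phi_j$ fails (D1), the utility $u_j$ has $\tau=\infty$. Fix $K>0$, and choose $x\ge-K$ with $u_j(x)>K(1-e^{-x/K})$. For small $\pi$, the position $X:=x\mathbf 1_B-\pi u_j(x)$ of Lemma 3.1.1(iv) satisfies
$$
X\ge-K,\qquad\rho_j(X)\le0,\qquad\mathbb E[e^{-X/K}]>1 .
$$

Choose an independent event $E$ of positive probability with $\mathbb P(E^c)\,\mathbb E[e^{-X/K}]>1$. For $N>0$, set $X':=X+N\mathbf 1_E$, $L:=K/h$ and $A:=X'+\lambda L$. Every regime $k\le j$ is satisfied. If $j<n$, the regimes $k>j$ evaluate positions of at least $N\mathbf 1_E-\kappa K$. The failure of (D0) for $\phi_i$ leaves two possibilities.

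- If $\phi_i(0)=\infty$, then $u_i$ is unbounded above, and $\rho_i(N\mathbf 1_E)\le-\mathbb P(E)u_i(N)$.
- If $\phi_i=\infty$ on $(1,\infty)$, then $\ell_i(x)=x$ for $x\ge0$. The choice $m=N$ gives $\rho_i(N\mathbf 1_E)\le-\mathbb P(E)N$.

So $X'$ is admissible for large $N$. Since $X'\ge-K$ and $\mathbb E[e^{-X'/K}]>1$, Lemma 3.1.1(iii) gives $\Gamma(c,\lambda)\ge e^{-1-c/K}$. Letting $K\to\infty$ contradicts the assumption that $\lambda$ is protected.

*Sufficiency.* Case (a) follows from (2.4) and Corollary 3.3.2. Assume (b). By (D0) and (D2), $\phi_j$ is finite on $[0,\infty)$, and so is $\phi_1\le\phi_j$. For $z\ge0$, define
$$
\chi(z):=\phi_j(\max\{1,6z-8\}),\qquad\omega(z):=(z-1)^2+\chi(z),
$$
and put $\omega:=\infty$ on $(-\infty,0)$. The function $\chi$ is convex and vanishes on $[0,3/2]$. For $z\ge2$, it satisfies $\chi(z)\ge\phi_j(2z)$. Every positive multiple of $\omega$ satisfies (D0)–(D2), and is therefore the divergence function of a protective utility.

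Below, $C$ denotes constants that depend only on the specification and on $\lambda$. We show that for every acceptable $(A,L)$, the position $X:=A-\lambda L$ satisfies
$$
\mathbb E[-ZX]\le C\,\mathbb E[\omega(Z)]\qquad\text{for every density }Z. \tag{A.4}
$$
The equality case of (2.2) then gives $\rho_{\bar u}(X)\le0$ for the utility $\bar u$ with divergence $C\omega$. Hence $\Gamma(\cdot,\lambda)\le\psi_{\bar u}$, and $\lambda$ is protected.

Choose $z_0\in(1,2]$ such that $\phi_i$ is finite on $[0,z_0]$. By convexity and by (D1) for $\phi_1$,
$$
\phi_1(z)\le C(z-1)^2\ \text{ and }\ \phi_j(z)\le C|z-1|\ \text{ on }[0,4],\qquad\phi_i(z)\le C|z-1|\ \text{ on }[0,z_0]. \tag{A.5}
$$
Put $\eta:=(r_i-\lambda)/16$ and $D:=\mathbb E[(Z-1)^2]$. Note that $\rho_j(X)\le0$, because $X\ge A-r_jL$.

If $D\ge\eta^2(1-1/z_0)$, then (2.2) gives
$$
\mathbb E[-ZX]\le\mathbb E[\phi_j(Z)]\le C+\mathbb E[\chi(Z)].
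$$
This implies (A.4), because $D$ is bounded away from zero.

Otherwise, let $G:=\{|Z-1|\le\eta\}$, $g:=\mathbb P(G)$ and $\mu:=\mathbb E[Z\mid G]$. Chebyshev's inequality gives $1-g\le D/\eta^2$, so $g\ge1/z_0\ge1/2$. Define the weights
$$
w_1:=2\eta g,\qquad w_2:=g/4,\qquad w_3:=1-w_1-w_2\ge1/2,
$$
and the random variables
$$
Z_1:=\frac{\mathbf 1_G}{g}\Big(1+\frac{Z-\mu}{2\eta}\Big),\qquad Z_2:=\frac{\mathbf 1_G}{g},\qquad Z_3:=\frac{Z-w_1Z_1-w_2Z_2}{w_3}.
$$
Each of them has mean one. Since $|Z-\mu|\le2\eta$ on $G$, we have $0\le Z_1\le2/g\le4$. Also $0\le Z_2\le z_0$. On $G$, the variable $Z_3$ equals the constant $(\mu-2\eta-1/4)/w_3\in(0,2]$. On $G^c$, we have $0\le Z_3\le2Z$. Thus all three are densities.

By the choice of $\eta$,
$$
w_1Z_1(\lambda-r_1)\le4\eta\,\mathbf 1_G=w_2Z_2(r_i-\lambda).
$$
As $L\ge0$, it follows that
$$
ZX\ge w_1Z_1(A-r_1L)+w_2Z_2(A-r_iL)+w_3Z_3X .
$$
Applying (2.2) in the regimes $1$, $i$ and $j$ yields
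$$
\mathbb E[-ZX]\le\mathbb E[\phi_1(Z_1)]+\mathbb E[\phi_i(Z_2)]+\mathbb E[\phi_j(Z_3)]. \tag{A.6}
$$

It remains to bound these three terms. Since $\operatorname{Var}(Z\mid G)\le D/g$,
$$
\mathbb E[(Z_1-1)^2]=\frac{1-g}{g}+\frac{\operatorname{Var}(Z\mid G)}{4\eta^2g}\le CD,\qquad\mathbb E|Z_2-1|=2(1-g)\le CD .
$$
Since $Z_3-1$ has mean zero and is constant on $G$,
$$
\mathbb E|Z_3-1|\le2\,\mathbb E\big[|Z_3-1|\mathbf 1_{G^c}\big]\le2\,\mathbb E\big[(1+2Z)\mathbf 1_{G^c}\big]\le CD .
$$
Finally, on $\{Z_3>4\}$ we have $Z>2$ and $\phi_j(Z_3)\le\phi_j(2Z)\le\chi(Z)$. By (A.5), the right side of (A.6) is therefore at most $CD+\mathbb E[\chi(Z)]$. This proves (A.4). ∎
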